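# Lower Bounds for k-Connected Spanning Subgraphs of Low Weighted Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Feder, Motwani, and Zhu gave an O(k log n)-approximation, for fixed k, for finding a k-vertex-connected spanning subgraph of an n-vertex graph with least maximum weighted degree. Constant factors have since been obtained for edge connectivity, and for unweighted degrees when n is large compared with k. We show that the weighted vertex-connectivity problem has no constant factor independent of k, unless P = NP. It is NP-hard to approximate within Ω(log k / log log k) for every sufficiently large fixed k, and also for k = ⌊n^ε⌋ with any fixed rational 0 < ε < 1. The bound holds already for making a (k−1)-connected graph k-connected with few new edges at each vertex, when a matching is promised to suffice. We also give a deterministic polynomial time O(min{√k, log n / log log n})-approximation for n ≥ 5k². Hence for k = ⌊n^ε⌋ with ε < 1/2, the best possible factor is Θ(log n / log log n), unless P = NP.

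## 1 Introduction

A network should survive the failure of a few nodes without placing a heavy burden on any one node. If the burden is the degree and only a spanning tree is wanted, the algorithm of Fürer and Raghavachari [15] comes within one of the optimum. Feder, Motwani, and Zhu [10] obtained the factor O(k log n) for k-connected spanning subgraphs, for every fixed k. Their Theorems 3 and 7 also allow weights: an edge e contributes an amount a_{ev} to the degree of its end v, and this degree is measured against a capacity α_v. Weights can express, for instance, that keeping an existing connection is much cheaper than installing a new one. Throughout, graphs are simple, and k-connected means k-vertex-connected.

Iterative rounding has since given constant factors for most of these problems. For edge connectivity this is due to Lau, Naor, Salavatipour, and Singh [20], and with weights to Fukunaga and Nagamochi [13]. For vertex connectivity without weights, Fukunaga, Nutov, and Ravi [14] and Ene and Vakilian [9] obtain absolute constants when n = Ω(k³), even with a different degree bound at each vertex. This leaves vertex connectivity with weights. Its case k = 1 is NP-hard to approximate within any constant below 2 [16], and we know of no earlier superconstant lower bound. The strong lower bound in [20] concerns a different problem, in which only a set of terminals has to be k-connected.

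We prove that the remaining case is harder than the others. Suppose a (k−1)-connected graph can be made k-connected by adding a matching from a given list of edges. We show that it is NP-hard to find any augmentation with fewer than c log k / log log k new edges at every vertex, where c > 0 is an absolute constant. This holds for every sufficiently large fixed k, and for k = ⌊n^ε⌋ with fixed rational 0 < ε < 1. It gives a lower bound of the same order for the problem of [10], with equal capacities and only two edge weights.

The proof reverses the approach of [10], where connectivity is reduced to a hypergraph problem. We embed a special case of that hypergraph problem into connectivity. The key is that two cliques are joined k-connectedly only by a matching of size k, and enlarging a matching may require every edge of a long augmenting path.

We then show that the lower bound is tight in terms of n. For n ≥ 5k², a deterministic polynomial time algorithm achieves the factor O(min{√k, log n / log log n}). The first term adapts the counting argument of [14] to weights. The second rests on a converse of the construction: the edges that tight constraints tie together form chains, and a chain meets each vertex at most four times. For constant k, a gap remains between log k / log log k and √k. We also leave open the upper bound for n < 5k², a range that Belgi and Nutov [4] recently settled up to a constant for the minimum cost problem.

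Section 2 proves the lower bound. Section 3 describes the faces of the linear relaxation, and Section 4 uses this description to round it.

## 2 Lower Bounds for Weighted Degrees

An instance of the MINIMUM WEIGHTED DEGREE SUBGRAPH (MWDS) problem is an integer k, a k-connected graph G = (V, E), and a rational weight w_{ev} ≥ 0 for each edge e and each end v of e. The *load* of v in a subgraph is the sum of w_{ev} over the subgraph's edges at v. We seek a k-connected spanning subgraph of least maximum load. The formulation in [10] has w_{ev} = a_{ev}/α_v with 1 ≤ a_{ev} ≤ α_v.

In the MINIMUM DEGREE AUGMENTATION (MDA) problem we are given a (k−1)-connected graph G₀ and further edges called *links*. We seek a set F of links, of least maximum degree, such that G₀ + F is k-connected. This is MWDS with weight 0 on G₀ and weight 1 on the links.

The reduction passes through the MINIMUM DEGREE SELECTION (MDS) problem. An instance consists of disjoint nonempty *groups* of *options*, and a family of *hubs*. A hub is a nonempty set of options with at most one from each group. A selection takes one option from every group, and its degree is the largest number of selected options in a hub. The *width* of the instance is the largest number of hubs that meet one group. This is a special case of the Minimum Degree Hypergraph problem of [10], with each hyperedge covering one element.

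We start from systems of constraints on variables with finite domains. The *value* of a system is the largest fraction of its constraints that one assignment satisfies. We use the following known results.

**Fact.** There are absolute constants t and a such that, in each case below, satisfiability of formulas of size N reduces in polynomial time to distinguishing systems of value 1 from systems of value at most δ. Each constraint has at most t variables, and each domain has at most δ^{−a} elements.

1. δ ≤ 1/2 is any positive constant. Here each variable also occurs in at most δ^{−a} constraints.
2. δ = (log N)^{−b} for any constant b ≥ 1.

The first case is the PCP theorem [1] with parallel repetition [21], in the bounded occurrence form of [11]. The second is a special case of the low-error PCP theorem of Dinur, Fischer, Kindler, Raz, and Safra [8]. We may assume that each single constraint is satisfiable.

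The hubs below are sets of mutually conflicting choices. This device appears in lower bounds for vector scheduling [5] and min-max optimization [19]. Hardness of order log n / log log n is also known for congestion in directed routing, under a stronger assumption [7]. We give a full proof because we need NP-hardness, small width, and hubs that meet each group at most once.

**Theorem 1** *Consider a system of M individually satisfiable constraints, each on at most t variables. Suppose each variable has at most q values and occurs in at most m constraints. Let λ ≥ 2 be an integer, and put D = 8tλ and*

$$h = 4t(D+m)^2(Dq^t)^\lambda .$$

*In time polynomial in M and h we can construct an MDS instance with M groups and width at most h, such that:*

- *if the system has value 1, some selection has degree at most 1;*
- *if the system has value less than ½(2D)^{−t}, every selection has degree λ.*

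**Proof.** Each constraint gives a group, whose options are the assignments to its variables that satisfy it.

Let v be a variable occurring in m_v ≥ 1 constraints. Choose a prime p between max(D, m_v) and 2max(D, m_v). Map Z_p onto these constraints by a function f under which each has at least ⌊p/m_v⌋ ≥ p/(2m_v) preimages. The *blocks* of v are the p² sequences

$$f(y),\ f(y+z),\ \ldots,\ f(y+(D-1)z), \qquad y,z\in \mathbb Z_p .$$

The entries of a random block are pairwise independent. A hub is any set of λ options that belong to distinct constraints in one block of some variable v and give v distinct values. A group meets only hubs arising from its own variables, and each block gives at most (Dq^t)^λ hubs. So the width is at most h.

A satisfying assignment gives a selection whose options agree on every variable. No hub contains two of these options.

Conversely, take a selection of degree less than λ. Through its selected option, each constraint containing v gives v a value. Call a value of v *popular* if f(y) gives it with probability at least 1/(2D), for uniform y. There are at most 2D popular values. Let θ be the total probability of the other values.

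By pairwise independence, a given entry of a random block has an unpopular value shared with no other entry with probability at least θ − (D−1)θ/(2D) ≥ θ/2. Every block shows fewer than λ distinct values, since otherwise a whole hub would be selected. Hence Dθ/2 < λ, that is, θ < 1/(4t). It follows that at most 2θm_v ≤ m_v/(2t) constraints give v an unpopular value.

Since Σ m_v ≤ tM, at least M/2 selected options use only popular values. Giving each variable an independent, uniformly chosen popular value satisfies an expected fraction at least ½(2D)^{−t} of the constraints. ∎

We now express selection through vertex connectivity.

**Theorem 2** *Given an MDS instance with M groups, width less than k, and optimum d, and given n ≥ 2kM, we can construct in time polynomial in n and the instance size an n-vertex MDA instance with target connectivity k and optimum max(1, d).*

**Proof.** Every hub becomes a vertex. For each group g, let H_g be the set of hubs that meet g, padded with new vertices to size exactly k−1. Add a new vertex s_g. Let Z be the union of the sets H_g ∪ {s_g}, so that k ≤ |Z| ≤ kM. For each g also create a set of k new vertices

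$$Q_g=\{y_{g,z}: z\in H_g\}\cup\{u_g\}.$$

Add further vertices to Z until there are n vertices in all.

The graph G₀ consists of a clique on Z, a clique on each Q_g, and the edges z y_{g,z} for z ∈ H_g. Each Q_g is joined to Z by k−1 disjoint edges, so G₀ is (k−1)-connected.

For an option σ of g, list the hubs containing σ as z₁, …, z_j. The *chain* of σ consists of the links

$$s_g\,y_{g,z_1},\quad z_1\,y_{g,z_2},\quad\ldots,\quad z_{j-1}\,y_{g,z_j},\quad z_j\,u_g .$$

If j = 0, the chain is the single link s_g u_g. There are no other links. A hub contains at most one option of g, so each y_{g,z} lies on at most one link.

We claim that G₀ + F is k-connected if and only if F contains a whole chain for each group.

Suppose F contains a chain for g. This chain, together with the edges z y_{g,z} for those z ∈ H_g that it avoids, is a matching of size k between Q_g and Z. Deleting k−1 vertices leaves one edge of this matching intact. If this holds for every g, the remains of all the cliques stay connected.

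Now suppose G₀ + F is k-connected. The edges between Q_g and Z have no vertex cover of size less than k, since deleting it would separate the nonempty remainder of Q_g from the nonempty remainder of Z. By König's theorem, these edges contain a matching that covers Q_g. The vertex u_g is matched by the last link of some chain. If this link is s_g u_g, we are done. Otherwise it is z_j u_g. Then y_{g,z_j} cannot be matched to z_j, and its only other edge to Z is the preceding link of the same chain. Continuing backwards shows that F contains the whole chain. This proves the claim.

An optimal F may therefore be taken to be the union of the chains of a selection. In this union, the degree of a hub is the number of selected options it contains. Every other vertex has degree at most 1, and each u_g has degree exactly 1. ∎

**Theorem 3** *There is an absolute constant c > 0 with the following property. Let k be a sufficiently large constant, or let k = ⌊n^ε⌋ for a fixed rational 0 < ε < 1. Then it is NP-hard to distinguish MDA instances of optimum 1 from those of optimum at least c log k / log log k.*

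*For the same k, it is NP-hard to distinguish MWDS instances of optimum at most 2 from those of optimum at least c log k / log log k. This holds in the formulation of [10], with α_v = n for all v and a_{ev} = a_e ∈ {1, n}.*

**Proof.** If k is constant, put L = log k and use the first case of the Fact. Otherwise put L = log N and k = N^C for a large integer constant C, and use the second case. In both cases take

$$\delta=L^{-(t+1)},\qquad \lambda=\lceil c\log k/\log\log k\rceil .$$

For large k in the first case, and large N in the second, we have 2 ≤ λ ≤ L and δ < ½(16tλ)^{−t}. So Theorem 1 gives a gap of 1 against λ.

Next we bound the width. We have Dq^t ≤ (log k)^{c'} for a constant c' depending only on a and t. Thus (Dq^t)^λ ≤ k^{1/2} if c is a small enough absolute constant. The factor 4t(D+m)² is polylogarithmic in k in the first case. In the second it is bounded by a polynomial in N that does not depend on C. So we can make it less than k^{1/2}, and then h < k.

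Apply Theorem 2. For constant k take n = 2kM. Otherwise take n = ⌈k^{1/ε}⌉, which satisfies ⌊n^ε⌋ = k and is at least 2kM when C is large. The reduction takes polynomial time, which proves the first statement.

For the second, give the edges of G₀ contribution 1 and the links contribution n, and set all capacities to n. The graph G₀ together with a matching of links has loads below 2. Conversely, the links of any k-connected spanning subgraph form a feasible augmentation of G₀. Its maximum degree is at most the maximum load of the subgraph. ∎

The construction does not conflict with the constant factors of [9, 14]. A hub has an edge of G₀ to every Q_g to which it has a link. If all edges count equally, the links can at most double its degree.

## 3 The Linear Relaxation

We use the set pair formulation of Frank and Jordán [12]. A *pair* S = (X, Y) consists of disjoint subsets of V with X nonempty. It is *proper* if Y is nonempty too. We write X(S) and Y(S) for its two sets. Its *boundary* is V ∖ (X ∪ Y), and its requirement is

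$$r(S)=k-|V\setminus(X\cup Y)| .$$

An arc *covers* S if its tail is in Y and its head is in X. An edge covers S if one of its orientations does. For a vector x indexed by edges or arcs, x(S) is the sum of the coordinates that cover S.

By Menger's theorem, a graph on n > k vertices is k-connected exactly when every proper pair S is covered by at least r(S) edges. This gives the relaxation

$$
\begin{aligned}
\text{Minimize: }\quad & d\\
\text{Subject to: }\quad & \textstyle\sum_{e\ni v} w_{ev}x_e\le d && \text{for all } v\in V,\\
& x(S)\ge r(S) && \text{for all proper pairs } S,\\
& 0\le x_e\le 1 && \text{for all } e \in E.
\end{aligned}
$$

Theorem 2 shows, with no complexity assumption, that its integrality gap is Ω(log k / log log k) on MDA instances. Take λ ≥ 2 groups of λ options, make every selection a hub, and let k = λ^λ + 1. Every augmentation has degree at least λ, while the average of the chain unions over all selections has loads at most 1.

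We shall round points in two kinds of polytopes. Their variables, which range over [0, 1], are called *elements*.

- **Rooted polytope.** We are given R ⊆ V with |R| = k. The elements are both orientations of every edge. The constraints are x(S) ≥ r(S) for all pairs with X(S) ∩ R = ∅. Those with Y(S) = ∅ have r(S) ≤ 0 and hold trivially.
- **Completion polytope.** We are given J ⊆ E that covers every proper pair with |X(S)| < k at least r(S) times. The elements are the edges. The constraints are x(S) ≥ r(S) for all proper pairs, and x_e = 1 for e ∈ J.

At a point x, an element e is *free* if 0 < x_e < 1. A pair is *tight* if it gives a constraint of the polytope and x(S) = r(S). Let T(x) be the space of vectors z that are supported on the free elements and have z(S) = 0 for all tight S. This is the space of directions of the smallest face containing x.

The next proof uses uncrossing and token counting in the manner of Jain [18]. Part (c) follows the argument of [14].

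**Theorem 4** *Let x lie in a rooted or completion polytope, and let β ≥ 6. Suppose there are free elements, and all have x_e < 1/β. Then the free elements can be partitioned into some number m of classes so that:*

*(a) every vertex is an end of at most four elements of each class;*

*(b) the vectors of T(x) that are constant on each class form a space of dimension at least m/3;*

*(c) fewer than m/3 vertices are ends of more than 8 + 12k/β free elements.*

**Proof.** Let χ(S) be the indicator vector of the free elements covering S. If S is tight, then x·χ(S) is an integer. If also χ(S) ≠ 0, then more than β free elements cover S, and its boundary has fewer than k vertices.

*Uncrossing.* Write (X, Y) ≤ (X′, Y′) if X ⊆ X′ and Y ⊇ Y′. The meet and join of these pairs are (X ∩ X′, Y ∪ Y′) and (X ∪ X′, Y ∩ Y′). Replacing two pairs by their meet and join preserves the sum of their requirements. It does not increase the number of them that any element covers. So if two pairs are tight and their meet and join give constraints, then the meet and join are tight, and the sum of the vectors χ is preserved.

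We choose a family 𝓛 of tight pairs whose vectors are a basis for the span of all tight vectors. If this span is zero, let 𝓛 be empty. Otherwise take a convex combination of the tight vectors that lies in none of the finitely many smaller subspaces spanned by some of them. Among all ways of writing this vector as a convex combination Σ y_S χ(S) over tight pairs, choose one maximizing

$$\sum_S y_S\,(|X(S)|-|Y(S)|)^2 .$$

Its support still spans, and we take 𝓛 inside the support. Any two pairs in the support whose meet and join give constraints are comparable. Otherwise, moving a little weight from both to their meet and join would increase the displayed sum.

In a rooted polytope, it follows that incomparable members of 𝓛 have disjoint sets X.

In a completion polytope, exchanging X and Y changes neither a constraint nor the displayed sum. So we may assume |X| ≤ |Y| for every member. A member S is covered by fewer than r(S) edges of J, so both of its sets have at least k vertices. Thus, for two members (X, Y) and (X′, Y′), none of the four sets fits inside the boundary of the other pair. Hence either X ∩ X′ and Y ∩ Y′ are both nonempty, or X ∩ Y′ and Y ∩ X′ are both nonempty.

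In the first case the members are comparable. In the second, (X, Y) is comparable with (Y′, X′). If (Y′, X′) ≤ (X, Y), then |Y′| ≤ |X| ≤ |Y| ≤ |X′| ≤ |Y′|, and the members give the same constraint, which is impossible in a basis. So incomparable members satisfy

$$X\subseteq Y'\quad\text{and}\quad X'\subseteq Y. \tag{1}$$

In both polytopes the order makes 𝓛 a rooted forest, with the minimal members as leaves. The members covered by an arc form an upward path, possibly empty. Indeed, those whose X contains the head form a path up to a root, and those among them whose Y contains the tail form an initial segment.

*Marks.* Call a member *unary* if it has exactly one child. A free element puts a *lower mark* on every leaf that it covers. On a unary member S with child C, it puts a lower mark if it covers S but not C, and an *upper mark* if it covers C but not S.

An arc makes at most one lower mark, at the bottom of its path, and at most one upper mark, just above the top. We associate the lower mark with its head and the upper mark with its tail. The same applies to an edge of which only one orientation covers members of 𝓛.

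An edge uv whose two orientations both cover members makes no upper mark. Suppose it made one on S, with u ∈ Y(C) and v ∈ X(C). Then u ∉ Y(S). Take a member S′ with u ∈ X(S′) and v ∈ Y(S′). By (1), S′ is comparable with S. But S′ ≥ S would give v ∈ X(S′), and S′ ≤ C would give u ∈ X(C). Both are impossible.

Hence every element makes at most two marks, associated with different ends, and at most one is an upper mark.

*Classes.* For a unary member S with child C, the vector χ(S) − χ(C) is nonzero and its product with x is an integer. So S has at least two marks. If it has exactly two, call it a *tie*. Two free coordinates sum to less than 1, so a tie has one upper mark, made by some e, and one lower mark, made by some f. We then write e → f. For z supported on the free elements,

$$z(S)-z(C)=z_f-z_e. \tag{2}$$

The classes are the connected components of the relation →.

Consider a sequence e₁ → ⋯ → e_j, with ties S₁, …, S_{j−1} and their children C₁, …, C_{j−1}. Each intermediate element makes an upper mark, so it covers a single upward path. Therefore

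$$C_1<S_1\le C_2<S_2\le\cdots .$$

In particular → has no directed cycles. Each element has at most one successor and takes part in at most two ties. So each class is one such sequence, or two that share their last element.

Orient e₁ to cover C₁, and orient e_i to cover S_{i−1} for i > 1. For i < j, this orientation of e_i covers C_i. Let i < i′. The head of e_i lies in X(C_i), whereas the head of e_{i′} lies outside X(C_{i′−1}) ⊇ X(C_i). The tail of e_i lies outside Y(S_i), whereas the tail of e_{i′} lies in Y(S_{i′−1}) ⊆ Y(S_i). So along a sequence the heads are distinct and the tails are distinct. This proves (a).

*Dimension.* With N free elements and p ties, there are m = N − p classes. At most 2N − 2p = 2m marks lie outside the ties. Suppose there are ℓ leaves, and u unary members that are not ties. Then

$$\beta\ell+3u\le 2m. \tag{3}$$

At most ℓ members have two or more children. So at most 2ℓ + u ≤ 2m/3 members are not ties. Impose z(S) = 0 for these members on the m-dimensional space of vectors constant on classes. By (2) and induction up the forest, z(S) = 0 then holds at the ties too. Since 𝓛 spans the tight vectors, z ∈ T(x). This proves (b).

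*Vertices with many free elements.* Of the 2N incidences between free elements and their ends, all but 2m are associated with marks on ties. If a lower mark on a tie S is associated with v, then S is the least member with v ∈ X(S). This happens at most once for each v.

For the upper marks, split the forest into at most 2ℓ upward paths. Each starts at a member B that is not unary and continues through unary members as far as possible, to a member B′. An upper mark on a tie S is associated with a vertex v ∈ Y(C) ∖ Y(S). This happens at most once for each v on each path, and then v ∉ X(B) and v ∉ Y(B′). Either v is one of the fewer than k boundary vertices of B′, or v ∈ X(B′) ∖ X(B). In the latter case, this is the unique path containing the least member whose X contains v.

Using (3), the number of incidences at any vertex set W is therefore at most

$$2m+2|W|+2\ell k\ \le\ 2|W|+m(2+4k/\beta).$$

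If W is nonempty and each of its vertices has more than 8 + 12k/β incidences, this gives |W| < m/3. This proves (c). ∎

## 4 Tightness of the Lower Bound

Let ρ = min{√k, log n / log log n}. The load of v under a vector x is Σ w_{ev}x_e, summed over the elements at v. An arc has the weights of its edge.

The second rounding method below follows two earlier ideas. Bansal [2] showed that a constant fraction of spare dimensions in iterative rounding yields concentration. Bansal, Laddha, and Vempala [3] choose directions deterministically from the Hessian of a potential. Here the spare dimensions may be only a small fraction of the variables, as the chains of Theorem 2 show. We apply these ideas to the classes instead, using Theorem 4(a).

**Theorem 5** *Suppose n ≥ 5, all weights are at most 1, and x is a point of a rooted or completion polytope P with loads at most 2. Then an integral point of P with loads O(ρ) can be found in deterministic polynomial time.*

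**Proof.** The constraints of P can be separated by minimum cut computations. The ellipsoid method [17] therefore gives the longest feasible step in any direction. It also gives T(x), from the affine hull of P ∩ (2x − P).

We describe two procedures and keep the better result. Each alternates between raising all free coordinates with x_e ≥ 1/β to 1, and moving in a direction of T(x). Both operations stay in P, and an element that has ceased to be free never becomes free again. A move of greatest feasible length lowers the dimension of the smallest face containing x, and only raising can increase that dimension. So there are polynomially many raises and moves of greatest length.

*The bound O(√k).* Take β = 6⌈√k⌉. Call a vertex heavy while it is an end of more than 8 + 12k/β free elements. By Theorem 4(b) and (c), some nonzero z ∈ T(x) preserves the loads of all heavy vertices. Move along z as far as possible, and repeat.

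Count each raised element at the value it had just before it was raised. With this convention, the load of v stays at most 2 up to the moment when v is first not heavy. At that moment, the elements at v with value 1 have total weight at most 2β. At most 8 + 12k/β further elements at v can reach 1 later. So the final load is at most 2β + 8 + 12k/β = O(√k).

*The bound O(log n / log log n).* Take β = 6. Increase every weight below 1/n to 1/n, so that the loads are now at most 4. With γ = ⌈ln n⌉ and η = 1/24, define

$$\psi_v(x)=\eta\sum_{e\ni v}w_{ev}\ln\bigl(1+\gamma\min(x_e,1/6)\bigr),\qquad \Phi(x)=\sum_v \exp\psi_v(x).$$

Initially Φ ≤ n exp(4ηγ) ≤ n²/2. Raising does not change Φ. At an integral point with Φ ≤ n², every load is at most

$$\frac{48\ln n}{\ln(1+\gamma/6)}=O\!\left(\frac{\log n}{\log\log n}\right).$$

It remains to reach such a point.

Suppose free elements remain after raising, and put g_e = γ/(1 + γx_e) ≥ 1/2 for each of them. The second derivative of Φ along z ∈ T(x) is Φ″(z) = η²A(z) − ηB(z), where

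$$A(z)=\sum_v e^{\psi_v}\Bigl(\sum_{e\ni v}w_{ev}g_ez_e\Bigr)^2,\qquad B(z)=\sum_v e^{\psi_v}\sum_{e\ni v}w_{ev}g_e^2z_e^2 ,$$

and the inner sums run over free elements. Note that B(z) ≥ ‖z‖²/(2n).

The indicator vectors of the m classes are orthogonal in the inner product given by B. By Theorem 4(a), the Cauchy–Schwarz inequality, and w_{ev} ≤ 1, each satisfies A ≤ 4B. So on their span, A has trace at most 4m relative to B. Since A is positive semidefinite, its trace on the subspace in Theorem 4(b) is also at most 4m. That subspace has dimension at least m/3, so it contains a nonzero z with A(z) ≤ 12B(z). For this z,

$$\Phi''(z)\le-\frac{\eta}{2}B(z)\le-\frac{\|z\|^2}{96n}.$$

The algorithm does not need to know the classes. An eigenvector computation on T(x) finds a unit vector z with Φ″(z) ≤ −1/(100n). Choose its sign so that the first derivative of Φ along z is at most 0.

Removing the cap of 1/6 on the currently free coordinates gives a smooth upper bound on Φ that agrees with Φ near x. On the unit cube, the first three derivatives of its exponents along z have absolute value n^{O(1)}. As long as Φ(x) ≤ n², Taylor's theorem therefore gives a step size τ = n^{−O(1)}, independent of x and z, such that

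$$\Phi(x+sz)\le\Phi(x)-\frac{s^2}{400n}\qquad\text{for } 0\le s\le\tau \text{ with } x+sz\in P .$$

Take the largest feasible s ≤ τ. Moves with s < τ are moves of greatest length, which we have already counted. Each move with s = τ lowers Φ by an inverse polynomial amount. So after polynomially many moves the point is integral, and Φ has never increased.

Finally, polynomially many bits of precision suffice. The Hessian bound has slack, and the total error in Φ can be kept below 1. The space T(x) is defined by equations with coefficients 0 and 1. So in both procedures we can take z exactly in T(x), with polynomial bit length independent of x. Each move then adds only polynomially many bits to the common denominator of x. ∎

We apply Theorem 5 three times, following the scheme that Cheriyan and Végh [6] introduced for the minimum cost problem. The count of weak sets below is a variant of their argument.

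**Theorem 6** *For n ≥ 5k², the MWDS problem has a deterministic polynomial time O(min{√k, log n / log log n})-approximation algorithm, with k part of the input.*

**Proof.** Try every possibility for the largest weight b used by an optimal solution, and return the best result. For each b, delete the edges having a weight above b and solve the relaxation if it is feasible, obtaining x* of value d*. For the correct b, max(b, d*) is at most the optimum. If this maximum is zero, the remaining graph is optimal. Otherwise divide the weights by it, so that all weights and all loads of x* are at most 1.

Giving both orientations of each edge e the value x*_e yields a point of every rooted polytope, with loads at most 2. Round this point for an arbitrary k-set R₀, and let J₀ be the set of edges with a chosen orientation. Then J₀ covers every pair S with X(S) ∩ R₀ = ∅ at least r(S) times.

Let Γ(X) be the set of neighbors of X outside X in the graph (V, J₀), and put Γ[X] = X ∪ Γ(X). Call a nonempty set X *weak* if |X| < k and |Γ(X)| < k. Every weak set meets R₀, because the pair (X, V ∖ Γ[X]) has positive requirement and is not covered by J₀.

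We claim that the union U of the weak sets has at most 4k² vertices. For each v ∈ U, choose a weak set X_v containing v, first with |Γ(X_v)| least and then with |X_v| least. Say that distinct u and v *conflict* if u ∈ Γ[X_v] or v ∈ Γ[X_u].

Suppose u and v do not conflict. Then X_u ∖ Γ[X_v] contains u, and its neighbors lie in

$$(\Gamma(X_u)\setminus X_v)\ \cup\ (X_u\cap\Gamma(X_v)).$$

The symmetric statement holds for X_v ∖ Γ[X_u]. Adding the two bounds, the neighborhoods of these two sets have total size at most |Γ(X_u)| + |Γ(X_v)|. By the choice of X_u and X_v, neither neighborhood is smaller than the original one, so both have the same size as before. Minimality of |X_u| now gives X_u ∩ X_v = ∅.

Since |Γ[X_v]| ≤ 2k − 2, the conflict graph has average degree less than 4k − 1. By Turán's theorem it has an independent set of size at least |U|/(4k). The corresponding weak sets are disjoint and all meet R₀. Hence |U|/(4k) ≤ k, as claimed.

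Since n ≥ 5k², there is a k-set R₁ disjoint from U. To find one in polynomial time, we replace U by a set U′ ⊇ U that we can compute. For this purpose we use the following procedure, which does not need to recognize weak sets in advance.

Maintain a set K ⊆ U, initially empty, and choose any k-set R₁ disjoint from K. Round the rooted polytope for R₁ to obtain J₁, and put J = J₀ ∪ J₁. Raise x* to 1 on J, set the weights on J to zero, and run the procedures of Theorem 5 on the constraints of the completion polytope for J. The proof of Theorem 4 uses the hypothesis on J only to ensure that

$$\text{every tight pair covered by a free edge has } |X|\ge k \text{ and } |Y|\ge k. \tag{4}$$

We test (4) before each move. For each orientation of each free edge, the tight pairs covered by that arc are closed under meets. They are the minimum cuts of value k in the usual network with vertex capacities 1 and edge capacities x. So a minimum cut computation finds the least such pair, if there is one, and we check whether it has |X| < k.

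If no test fails, the rounding finishes as in Theorem 5. If a test fails, it gives a pair S with |X(S)| < k that J covers fewer than r(S) times. Then |Γ(X(S))| is at most the size of the boundary of S plus the number of edges of J₀ covering S, which is less than k. So X(S) is weak. It also meets R₁, since otherwise J₁ would cover S at least r(S) times. Add X(S) to K and start again with a new R₁, discarding J₁. Each restart enlarges K within U. So there are at most 4k² restarts, and a choice of R₁ always exists. In particular the procedure never needs U, or a superset of it, explicitly.

The successful run gives a k-connected spanning subgraph. Its edges come from three roundings, each contributing load O(ρ) at every vertex. ∎

Combining Theorems 3 and 6 determines the best factor when k is a small power of n.

**Theorem 7** *Fix a rational 0 < ε < 1/2 and let k = ⌊n^ε⌋. Then MWDS and MDA have polynomial time O(log n / log log n)-approximation algorithms. Unless P = NP, neither has a polynomial time o(log n / log log n)-approximation algorithm.*

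**Proof.** We have n ≥ 5k² for all but finitely many n, so Theorem 6 applies. Since log k / log log k = Θ(log n / log log n), the lower bound follows from Theorem 3. ∎
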